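# On the optimal Hölder exponent of retractions onto convex families of copulas and related results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every non-empty closed convex family of $d$-dimensional copulas is a retract of the space of all copulas. We determine the worst-case Hölder regularity of such retractions in the uniform metric. The retraction can always be chosen Hölder continuous of every order below $2/3$. In every dimension $d\ge2$ there is a convex $Z$-set, homeomorphic to the Hilbert cube, for which no order above $2/3$ is possible. For $d\ge3$ it can be taken to consist of all copulas with suitably prescribed $(d-1)$-dimensional marginals. The corresponding thresholds are $2/(d+2)$ for convex families of quasi-copulas, $2/3$ for diagonals, and $4/5$ for convex diagonals and Pickands dependence functions. The counterexamples rest on a Gaussian version of the Enflo–Davie trace argument which applies to Hölder maps.

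*MSC 2020:* 62H05, 54C15, 46B80.

*Keywords:* Copula, quasi-copula, Hilbert cube, Hölder retraction, Fréchet class.

## 1. Introduction

Many classes of copulas and quasi-copulas are defined by linear conditions, such as symmetry, a prescribed diagonal or prescribed marginals (see [9]). They are compact convex subsets of the family $\mathcal C_d$ of all $d$-dimensional copulas, or of the family $\mathcal Q_d$ of all quasi-copulas, with the uniform metric.

The topology of these classes has recently been clarified. Liu and Yang [16] identified $\mathcal C_d$ with the Hilbert cube $\mathcal H$. Durante, Fernández Sánchez and Trutschnig [7] showed, for a long list of pairs $A\subset\Omega$, that some homeomorphism $h:[0,1]\times\mathcal H\to\Omega$ maps $\{0\}\times\mathcal H$ onto $A$; further pairs are treated in [18]. In particular, $A$ is a retract of $\Omega$. A retraction imposes the defining conditions of $A$ on an arbitrary element and leaves the elements of $A$ unchanged. It is natural to ask how stable such a procedure can be.

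The general theory gives only a partial answer. Compact convex sets are absolute uniform retracts [3, 13]. Medina [17] proved that they are absolute Hölder retracts if their distance to suitable $n$-dimensional sections decays exponentially in $n$. This condition fails for $\mathcal C_d$, which contains $n$-dimensional cubes of polynomially small size. Obstructions to *Lipschitz* retractions arise from the approximation property of Banach spaces [12, 14]. We are not aware of a sharp Hölder exponent for any of the ambient families considered in [7].

Here we show that the threshold for convex families of copulas is $2/3$. Every non-empty closed convex $A\subseteq\mathcal C_d$ is the range of a retraction with modulus of continuity
$$O\big(t^{2/3}\log^{3d}(e/t)\big),$$
with a constant depending only on $d$. On the other hand, for every $d\ge2$ there is a convex $Z$-set $A\subset\mathcal C_d$, homeomorphic to $\mathcal H$, such that no retraction of $\mathcal C_d$ onto $A$ has modulus
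$$O\big(t^{2/3}\log^{-3}(e/t)\big).$$
The threshold for convex subfamilies is $2/(d+2)$ in $\mathcal Q_d$, $2/3$ in the space of diagonals, and $4/5$ in the spaces of convex diagonals and of Pickands dependence functions.

Two features may be unexpected. First, the exponent for copulas does not depend on the dimension, whereas the one for quasi-copulas tends to zero, although all these spaces are homeomorphic. Second, the worst case occurs in a classical type of family. By [7, Theorem 4.2], for $d\ge3$ the copulas with independent $(d-1)$-dimensional marginals sit in $\mathcal C_d$ like a face of the Hilbert cube. After an arbitrarily small, suitably chosen change of the prescribed marginals this is still true, but no retraction onto the family is Hölder of an order above $2/3$.

The counterexamples build on several known ideas. Comparing normalized traces on blocks of increasing size is due to Enflo [10], and the use of random signs to Davie [4]. Davie's construction also shows that the exponent $2/3$ in Grothendieck's trace theorem is optimal (see [15, Section 2.d]). Lipschitz maps are linearized by averaging over a Hilbert cube in [11, 12]. Hölder maps need not have derivatives, so we work with Gaussian correlations instead. Our passage to prescribed marginals is in the spirit of the universality theorem of De Loera and Onn [5] and of the encoding of sparse linear systems by two-dimensional complexes in [6]. We need an encoding with only a constant loss in both mass and uniform distance, and we construct it directly.

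Section 2 fixes notation and proves the general positive estimate. Section 3 contains the main tool for the counterexamples. Section 4 determines the exponents, and Section 5 treats prescribed marginals.

## 2. Notation and preliminaries

Throughout, $d\ge2$. Function spaces and sequence spaces carry the supremum norm unless stated otherwise. We write $\Pi$ and $M$ for the product and the minimum copula, $\mu_C$ for the measure of a copula $C$, and $\operatorname{vol}_F(R)$ for the $F$-volume of a box $R$.

As in [7], we use the following families.

- $\hat{\mathcal C}_d^{\Pi_{d-1}}$ consists of the exchangeable copulas with independent $(d-1)$-dimensional marginals. For $d=2$ these are all exchangeable copulas.
- $\mathcal C_2^{sc}$ consists of the Schur-concave copulas.
- $\mathcal D$ consists of the diagonals, i.e., the non-decreasing $2$-Lipschitz maps $\delta:[0,1]\to[0,1]$ with $\delta(t)\le t$ and $\delta(1)=1$. The convex ones form $\mathcal D_{con}$.
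- $\mathcal A$ consists of the Pickands dependence functions, i.e., the convex functions on $[0,1]$ lying between $\max\{t,1-t\}$ and $1$.

The modulus of continuity of a map $f$ is
$$\omega_f(t)=\sup\{\|f(x)-f(y)\|:\|x-y\|\le t\}.$$
If the domain of $f$ is convex, subdividing segments gives
$$\omega_f(st)\le(1+s)\,\omega_f(t),\qquad s,t\ge0.\tag{1}$$
We call $f$ *$\alpha$-Hölder* if $\omega_f(t)\le ct^\alpha$ for some $c$ and all $t$. Retractions are always continuous. We write $\ell(t)=\log(e/t)$ for $0<t\le1$.

**Definition 2.1.** The *retraction exponent* $\alpha(\Omega)$ of a compact convex set $\Omega$ is the supremum of all $\alpha\in(0,1]$ such that every non-empty closed convex $A\subseteq\Omega$ is the range of an $\alpha$-Hölder retraction of $\Omega$.

A set $A\subseteq\Omega$ is *$\alpha$-rough in $\Omega$* if no retraction $r:\Omega\to A$ satisfies $\omega_r(t)=O(t^\alpha\ell(t)^{-3})$ as $t\to0$.

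An $\alpha$-rough set admits no Hölder retraction of order greater than $\alpha$, and it remains $\alpha$-rough if $\Omega$ is enlarged.

The next lemma combines soft thresholding, familiar from the retraction of $\ell_\infty$ onto $c_0$ (see [1]), with the metric projection in $\ell_{2+p}$ (compare [2]). The point is that both input and output are measured in the supremum norm.

**Lemma 2.2.** *Let $p,L>0$ and $B=\{y\in\ell_\infty:\sum_n|y_n|^p\le L\}$. For every non-empty convex $A\subseteq B$ which is closed in $\ell_\infty$, there is a retraction $R:\ell_\infty\to A$ with $\omega_R(t)\le ct^{2/(2+p)}$, where $c$ depends only on $p$ and $L$.*

*Proof.* For $y\in\ell_\infty$ let $\vartheta(y)$ be the least $\vartheta\ge0$ with $\sum_n(|y_n|-\vartheta)_+^p\le L$. It exists by monotone convergence, and $\vartheta(y')\le\vartheta(y)+\|y-y'\|_\infty$. Hence
$$y\mapsto\big(\operatorname{sgn}(y_n)(|y_n|-\vartheta(y))_+\big)_n$$
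is a $2$-Lipschitz retraction onto $B$. It remains to retract $B$ onto $A$.

The set $A$ is closed and convex in the uniformly convex space $\ell_{2+p}\supset B$. Let $P$ be the metric projection onto $A$ in that space. Fix $y,y'\in B$ and put
$$t=\|y-y'\|_\infty,\qquad u=y-Py,\qquad u'=y'-Py',\qquad\Delta=u-u'.$$
Let $\Psi(s)=|s|^ps$. Adding the first-order optimality conditions for $Py$ and $Py'$ gives
$$\sum_n\big(\Psi(u_n)-\Psi(u_n')\big)(Py'-Py)_n\le0.\tag{2}$$
We have $\Psi(u_n)-\Psi(u_n')=m_n\Delta_n$ with $m_n=(1+p)\int_0^1|u_n'+s\Delta_n|^p\,ds$, and
$$2^{-p}|\Delta_n|^p\le m_n\le(1+p)\big(|u_n|^p+|u_n'|^p\big).$$
The left inequality holds because, among intervals of given length, the integral of $|s|^p$ is smallest for the one centred at zero. Since $y,y',Py,Py'\in B$, the right inequality gives $\sum_nm_n\le(1+p)2^{p+2}L$.

As $Py'-Py=\Delta-(y-y')$, inequality (2) implies $\sum m_n\Delta_n^2\le t\sum m_n|\Delta_n|$. The Cauchy–Schwarz inequality now yields
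$$2^{-p}\|\Delta\|_\infty^{2+p}\le\sum_nm_n\Delta_n^2\le t^2\sum_nm_n.$$
The claim follows, because $\|Py-Py'\|_\infty\le t+\|\Delta\|_\infty$ and $t\le2L^{1/p}$. ∎

## 3. A linear section of the Hilbert cube

We now construct a set for which the exponent in Lemma 2.2 is optimal. With a view to Section 5, we arrange that it is described by a sparse system of equations.

For $j\ge1$ let $I_j=\{1,2,3,4\}^j$, and let $I=\bigcup_jI_j$. Appending a letter $\sigma$ to $k\in I_j$ gives $k\sigma\in I_{j+1}$. The unit vectors of $\mathbb R^I$ are denoted by $\mathbf e_k$. For finitely supported $v$ and arbitrary $a\in\mathbb R^I$ we write $\langle v,a\rangle=\sum_kv_ka_k$.

Let $U$ be the orthogonal $4\times4$ matrix with diagonal entries $-\frac12$ and all other entries $\frac12$. For $0\le l\le j$ put
$$U_{j,l}=U^{\otimes l}\otimes\mathrm{Id}^{\otimes(j-l)}.$$
These are orthogonal matrices indexed by $I_j$, and all entries of $U_{j,j}$ equal $\pm2^{-j}$.

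A *block of level $j$* is a triple $b=(j,\sigma,\tau)$ with $\sigma\in\{1,2,3,4\}$ and $\tau\in\{-1,1\}$. Each block carries signs $\zeta_k^b\in\{-1,1\}$, $k\in I_j$, to be chosen below. For $i\in I_j$ and $0\le l\le j$ set
$$v_{b,l,i}=\sum_{k\in I_j}U_{j,l}(i,k)\,\zeta_k^b\,(\mathbf e_k+\tau\mathbf e_{k\sigma}),\qquad
w_{b,i}=\sum_{k\in I_j}U_{j,j}(i,k)\,\zeta_k^b\,(\mathbf e_k-\tau\mathbf e_{k\sigma}).$$
Let $\Gamma_j$ consist of the elements of $I_j$ and of the triples $(b,l,i)$ with $b$ of level $j$. Then $|\Gamma_j|\le17j4^j$. Put $\Gamma=\bigcup_j\Gamma_j$ and $v_k=\mathbf e_k$ for $k\in I$. For $\gamma\in\Gamma_j$, the vector $v_\gamma$ is supported in $I_j\cup I_{j+1}$ and satisfies $\|v_\gamma\|_2^2\le2$.

Define $V:\mathbb R^I\to\mathbb R^\Gamma$ by $(Va)_\gamma=\langle v_\gamma,a\rangle$. By induction on $l$, the range $E$ of $V$ is the solution set of
$$x_{b,0,k}=\zeta_k^b(x_k+\tau x_{k\sigma}),\qquad
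x_{b,l,i}=\sum_{m=1}^4U(i_l,m)\,x_{b,l-1,i[l,m]}\quad(1\le l\le j).\tag{3}$$
Here $i[l,m]$ is the word $i$ with its $l$-th letter $i_l$ replaced by $m$. Every $x\in E$ satisfies $x=V(x|_I)$.

**Lemma 3.1.** *For all $a,z\in\mathbb R^I$ and $j\ge1$,*
$$\sum_{b\text{ of level }j}\ \sum_{i\in I_j}\langle v_{b,j,i},a\rangle\langle w_{b,i},z\rangle
=8\sum_{k\in I_j}a_kz_k-2\sum_{k\in I_{j+1}}a_kz_k.\tag{4}$$
*Moreover, the signs can be chosen so that, for all $j$, all blocks $b$ of level $j$ and all $i\in I_j$,*
$$\|Vw_{b,i}\|_\infty\le16\sqrt j\,2^{-j}.\tag{5}$$

*Proof.* By orthogonality of $U_{j,j}$, the inner sum in (4) equals
$$\sum_{k\in I_j}(a_k+\tau a_{k\sigma})(z_k-\tau z_{k\sigma}).$$
Summing over $\tau$ and then over $\sigma$ gives (4).

Choose all signs independently and uniformly at random. The product $\langle v_\gamma,w_{b,i}\rangle$ vanishes if the levels of $\gamma$ and $b$ differ by more than one. It also vanishes if $\gamma=(b,l,i')$, because every $\mathbf e_k+\tau\mathbf e_{k\sigma}$ is orthogonal to every $\mathbf e_{k'}-\tau\mathbf e_{k'\sigma}$.

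In the remaining cases $v_\gamma$ does not depend on $\zeta^b$, and
$$\langle v_\gamma,w_{b,i}\rangle=\sum_{k\in I_j}c_k\zeta_k^b,\qquad c_k=\pm2^{-j}\langle v_\gamma,\mathbf e_k-\tau\mathbf e_{k\sigma}\rangle.$$
Bessel's inequality gives $\sum c_k^2\le4\cdot4^{-j}$. Condition on the signs of the other blocks. By Hoeffding's inequality, the sum exceeds $16\sqrt j\,2^{-j}$ in absolute value with probability at most $2e^{-32j}$.

For each $j$ there are at most $8\cdot4^j\cdot3\cdot17(j+1)4^{j+1}$ relevant choices of $(b,i,\gamma)$. Hence (5) fails somewhere with probability at most $\sum_j3264(j+1)16^je^{-32j}<1$. ∎

We fix such signs. For $p>0$ put
$$\varepsilon_j=(4^{-j}j^{-3})^{1/p},$$
write $\varepsilon_\gamma=\varepsilon_j$ for $\gamma\in\Gamma_j$, and define
$$B_p=\{x\in\mathbb R^\Gamma:|x_\gamma|\le\varepsilon_\gamma\text{ for all }\gamma\},\qquad K_p=B_p\cap E.$$
Both sets are compact and convex in the supremum norm. The set $K_p$ is infinite-dimensional, since the vectors $V\mathbf e_k$ are finitely supported and linearly independent. Notice that $1\le\varepsilon_j/\varepsilon_{j+1}\le32^{1/p}$ and
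$$S:=\sum_{\gamma\in\Gamma}\varepsilon_\gamma^p\le17\sum_jj^{-2}<\infty.\tag{6}$$

**Lemma 3.2.** *Every retraction $r:B_p\to K_p$ satisfies*
$$\sum_{j=1}^\infty\sqrt j\;\frac{\omega_r(2^{-j}\varepsilon_j)}{\varepsilon_j}=\infty.\tag{7}$$

*Proof.* Suppose that the series converges. Then the numbers
$$\eta_j=\sqrt j\left(\frac{\omega_r(2^{-j}\varepsilon_j)}{\varepsilon_j}+2^{-j}\right)$$
are summable. In this proof $c$ denotes constants depending only on $p$.

(i) *Definition of the traces.* Put $\theta_j=\varepsilon_j/(16\sqrt j)$, a decreasing sequence. Let $X=(X_k)_{k\in I}$ have independent centred Gaussian coordinates, with variance $\theta_j^2$ for $k\in I_j$. Set $Z_k=X_k/\theta_j^2$ for $k\in I_j$. For $a\in\mathbb R^I$ let
$$N(a)=\sup_\gamma\frac{|(Va)_\gamma|}{\varepsilon_\gamma}\in[0,\infty],\qquad\chi(a)=(1-N(a))_+.$$
For $\gamma\in\Gamma_j$ the variable $(VX)_\gamma$ has variance at most $2\theta_j^2$. Therefore
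$$\mathbb P\big(N(X)>\tfrac12\big)\le\sum_j17j4^j\cdot2e^{-16j}<\tfrac12,\qquad\text{so}\qquad\mathbb E\chi(X)\ge\tfrac14.\tag{8}$$

For a continuous map $f:B_p\to K_p$ define the Borel map $g_f:\mathbb R^I\to\mathbb R^I$ by
$$g_f(a)=\chi(a)\,f(Va)|_I\quad\text{if }N(a)<1,\qquad g_f(a)=0\quad\text{otherwise}.$$
Since $f$ takes values in $E$, we have $Vg_f(a)=\chi(a)f(Va)$ whenever $N(a)<1$. Put
$$\beta_j(f)=4^{-j}\,\mathbb E\sum_{k\in I_j}g_f(X)_k\,Z_k.$$

(ii) *Consecutive traces are close.* We claim that
$$\omega_f\le\omega_r\quad\Longrightarrow\quad|\beta_j(f)-\beta_{j+1}(f)|\le c\,\eta_j\ \text{ for all }j.\tag{9}$$
By (4), the difference $\beta_j(f)-\beta_{j+1}(f)$ is the average of
$$\mathbb E\big[\langle v_{b,j,i},g_f(X)\rangle\,\langle w_{b,i},Z\rangle\big]$$
over the $8\cdot4^j$ pairs $(b,i)$ of level $j$. Fix one pair and write $w=w_{b,i}$ and $\phi(a)=\langle v_{b,j,i},g_f(a)\rangle$.

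Where $\chi(a)>0$, the value $\phi(a)$ is $\chi(a)$ times a coordinate of $f(Va)$ of level $j$. That coordinate is bounded by $\varepsilon_j$. Also $|\chi(a+sw)-\chi(a)|\le|s|N(w)$, and $N(w)\le\|Vw\|_\infty/\varepsilon_{j+1}$ because $Vw$ vanishes beyond level $j+1$. Consequently, for all $a\in\mathbb R^I$ and $s\in\mathbb R$,
$$|\phi(a+sw)-\phi(a)|\le\omega_r\big(|s|\,\|Vw\|_\infty\big)+c\,|s|\,\|Vw\|_\infty.\tag{10}$$
If $\chi$ vanishes at one of the two points, the second term alone suffices.

The variable $\langle w,Z\rangle$ has variance $\varrho^2=\theta_j^{-2}+\theta_{j+1}^{-2}$. Write it as $\varrho G$, with $G$ standard normal. Since $\mathbb E[X_kG]=w_k/\varrho$, the Gaussian family $X'=X-Gw/\varrho$ is independent of $G$. As $\phi$ is bounded, $\mathbb E[\phi(X')G]=0$, and so
$$\mathbb E\big[\phi(X)\langle w,Z\rangle\big]=\varrho\,\mathbb E\big[G\,\big(\phi(X'+Gw/\varrho)-\phi(X')\big)\big].$$
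By (5) we have $\|Vw\|_\infty/\varrho\le16\sqrt j\,2^{-j}\theta_j=2^{-j}\varepsilon_j$. By (10) and (1), the last expectation, including its factor $\varrho$, is therefore bounded in absolute value by
$$\varrho\,\mathbb E\Big[|G|(1+|G|)\,\omega_r(2^{-j}\varepsilon_j)+c\,G^2\,2^{-j}\varepsilon_j\Big].$$
Since $\varrho\le c\sqrt j/\varepsilon_j$, this proves (9).

(iii) *The traces of $r$ tend to zero.* Let $\pi_m$ replace all coordinates of level greater than $m$ by zero, and put $f_m=r\circ\pi_m$. Then $\omega_{f_m}\le\omega_r$, and $f_m\to r$ uniformly on $B_p$.

Let $Y=r(\pi_mVX)$ if $\pi_mVX\in B_p$, and $Y=0$ otherwise. Then $g_{f_m}(X)=\chi(X)\,Y|_I$. The vector $Y$ depends only on the coordinates of $X$ of level at most $m+1$. For $j\ge m+2$, independence gives
$$|\beta_j(f_m)|\le4^{-j}\,\mathbb E\Big|\sum_{k\in I_j}Y_kZ_k\Big|\le4^{-j}\Big(4^j\,\frac{\varepsilon_j^2}{\theta_j^2}\Big)^{1/2}=16\sqrt j\,2^{-j}.$$
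Thus $\beta_j(f_m)\to0$ as $j\to\infty$, for each fixed $m$. Summing (9) gives $|\beta_j(f_m)|\le c\sum_{i\ge j}\eta_i$ for all $j$ and $m$. Letting $m\to\infty$ with $j$ fixed yields the same bound for $\beta_j(r)$. Hence $\beta_j(r)\to0$.

(iv) *The contradiction.* If $N(a)<1$, then $Va\in K_p$, so $r(Va)=Va$. Thus $g_r(X)=\chi(X)X$ and
$$\beta_j(r)=\mathbb E\Big[\chi(X)\cdot4^{-j}\sum_{k\in I_j}X_k^2/\theta_j^2\Big].$$
The second factor has mean $1$ and variance $2\cdot4^{-j}$. So $\beta_j(r)\to\mathbb E\chi(X)$, which is at least $\frac14$ by (8). This contradicts (iii). ∎

All our counterexamples are obtained from the following theorem.

**Theorem 3.3.** *Let $p>0$ and let $A\subseteq\Omega$ be compact convex subsets of a normed space. Suppose that there are Lipschitz maps $\iota:B_p\to\Omega$ and $\kappa:A\to K_p$ with $\iota(K_p)\subseteq A$ and $\kappa\circ\iota=\mathrm{id}$ on $K_p$. Then $A$ is $\frac2{2+p}$-rough in $\Omega$.*

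*Proof.* Suppose that a retraction $r:\Omega\to A$ has modulus $O(t^{2/(2+p)}\ell(t)^{-3})$. Then so does the retraction $\kappa\circ r\circ\iota:B_p\to K_p$. We have
$$\frac{(2^{-j}\varepsilon_j)^{2/(2+p)}}{\varepsilon_j}=j^{3/(2+p)},\qquad\ell(2^{-j}\varepsilon_j)\ge j\log2.$$
The terms of (7) are therefore $O(j^{3/(2+p)-5/2})$. They are summable because $p>0$, contradicting Lemma 3.2. ∎

**Corollary 3.4.** *Let $\Omega$ be a compact convex set of continuous functions. Let $\psi_\gamma$, $\gamma\in\Gamma$, be continuous functions of norm one, no two of which are non-zero at the same point. Suppose that for some $F_0\in\Omega$ and $c_0>0$,*
$$\iota(x):=F_0+c_0\sum_\gamma x_\gamma\psi_\gamma$$
*belongs to $\Omega$ for every finitely supported $x\in B_p$. Then $\iota(K_p)$ is a closed convex set which is $\frac2{2+p}$-rough in $\Omega$.*

*Proof.* The series converges uniformly for all $x\in B_p$, so $\iota(B_p)\subseteq\Omega$. Moreover $\|\iota(x)-\iota(x')\|_\infty=c_0\|x-x'\|_\infty$. Apply Theorem 3.3 with $\kappa=\iota^{-1}$. ∎

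## 4. Convex families of copulas, quasi-copulas and diagonals

For an interval $J$, let $t_J$ be the tent function which equals one at the midpoint of $J$, vanishes outside the interior of $J$, and is linear on both halves. For a box $R=J_1\times\dots\times J_d$ put $t_R(\mathbf u)=\prod_it_{J_i}(u_i)$.

### 4.1. Copulas

**Lemma 4.1.** *For every non-empty closed convex $A\subseteq\mathcal C_d$ there is a retraction $r:C([0,1]^d)\to A$ with*
$$\omega_r(t)\le c_d\,t^{2/3}\ell(t)^{3d},\qquad0<t\le1,$$
*where $c_d$ depends only on $d$.*

*Proof.* For each dyadic box $R\subseteq[0,1]^d$ with side lengths $2^{-k_1},\dots,2^{-k_d}$ set
$$(TF)_R=\operatorname{vol}_F(R)\prod_{i=1}^d(1+k_i)^{-2}.$$
This defines a linear map $T:C([0,1]^d)\to\ell_\infty$ of norm at most $2^d$. For a copula $C$, the volumes of the boxes of each fixed shape are non-negative and sum to one. Hence $\sum_R|(TC)_R|=(\pi^2/6)^d$.

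Let $n\ge1$. If $\mathbf u$ lies on the grid of mesh $2^{-n}$, then $[\mathbf0,\mathbf u]$ is degenerate or a union of at most $n^d$ non-overlapping dyadic boxes with all $k_i\le n$. Rounding an arbitrary point down to the grid decreases the value of a copula by an amount in $[0,d2^{-n}]$. Thus, for $C,C'\in\mathcal C_d$,
$$\|C-C'\|_\infty\le d2^{-n}+(n+1)^{3d}\|TC-TC'\|_\infty.\tag{11}$$
In particular, $T$ is injective on $\mathcal C_d$.

Lemma 2.2 with $p=1$ provides a $\frac23$-Hölder retraction $R_A$ of $\ell_\infty$ onto the compact convex set $T(A)$. Put $r=(T|_A)^{-1}\circ R_A\circ T$ and apply (11) with $n=\lceil\log_2(2/t)\rceil$. ∎

**Lemma 4.2.** *The family $\hat{\mathcal C}_d^{\Pi_{d-1}}$ contains an infinite-dimensional closed convex set of absolutely continuous copulas which is $\frac23$-rough in it.*

*Proof.* Take $p=1$. By (6) there are non-overlapping intervals $J_\gamma\subseteq[0,\frac1d]$ of length $\varepsilon_\gamma/(dS)$. Put
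$$R_\gamma=J_\gamma\times[\tfrac1d,\tfrac2d]\times\dots\times[\tfrac{d-1}d,1].$$
Let $\psi_\gamma$ be the sum of the $d!$ functions obtained from $t_{R_\gamma}$ by permuting the variables. All the permuted boxes have pairwise disjoint interiors.

Each $\psi_\gamma$ is symmetric and vanishes on the boundary of the unit cube. It is the distribution function of a signed density bounded by $(2d)^dS/\varepsilon_\gamma$. Take $F_0=\Pi$ and $c_0=((2d)^dS)^{-1}$. Then for every $x\in B_1$ the function $\iota(x)$ of Corollary 3.4 is symmetric, has a density with values in $[0,2]$, and agrees with $\Pi$ on the boundary. So $\iota(x)\in\hat{\mathcal C}_d^{\Pi_{d-1}}$, and $\iota(K_1)$ is the required set. ∎

**Theorem 4.3.** *Let $\Omega$ be a closed convex family with $\hat{\mathcal C}_d^{\Pi_{d-1}}\subseteq\Omega\subseteq\mathcal C_d$, or with $\mathcal C_2^{sc}\subseteq\Omega\subseteq\mathcal C_2$. Then $\alpha(\Omega)=\frac23$.*

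*Moreover, for every $d\ge2$ there is a convex $Z$-set of $\mathcal C_d$ which is homeomorphic to $\mathcal H$ and $\frac23$-rough in $\mathcal C_d$.*

*Proof.* Lemma 4.1 gives $\alpha(\Omega)\ge\frac23$. In the first case Lemma 4.2 gives the reverse inequality. For the second case, recall that $\frac12(M+C)$ is Schur-concave for every exchangeable $C\in\mathcal C_2$ [7, Lemma 3.19]. So Corollary 3.4 applies to $\frac12(M+\iota(x))$, with $\iota$ as in Lemma 4.2.

Let $A$ be the set from Lemma 4.2. By Keller's theorem, every infinite-dimensional compact convex subset of a normed space is homeomorphic to $\mathcal H$, and this applies to $A$. The maps $C\mapsto(1-s)C+sM$, $0<s<1$, converge uniformly to the identity as $s\to0$. Their values are not absolutely continuous and hence lie outside $A$. Thus $A$ is a $Z$-set of $\mathcal C_d$. ∎

Every exponent in $[\frac23,1)$ is the exact exponent of some family.

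**Corollary 4.4.** *For every $d\ge2$ and $\alpha\in[\frac23,1)$ there is a closed convex $A\subset\mathcal C_d$ which admits an $\alpha$-Hölder retraction from $\mathcal C_d$, but none of higher order.*

*Proof.* Write $\alpha=2/(2+p)$ with $0<p\le1$, so that $B_p\subseteq B_1$. With $\iota$ as in Lemma 4.2, the set $A=\iota(K_p)$ is $\alpha$-rough by Corollary 3.4.

Evaluating $(C-\Pi)/c_0$ at the centres of the boxes $R_\gamma$ defines a Lipschitz map $\mathcal C_d\to\ell_\infty(\Gamma)$ which is a left inverse of $\iota$. By (6) and Lemma 2.2 there is an $\alpha$-Hölder retraction of $\ell_\infty(\Gamma)$ onto $K_p$. Composing these two maps with $\iota$ gives the required retraction. ∎

### 4.2. Quasi-copulas and diagonals

**Theorem 4.5.** *We have $\alpha(\mathcal Q_d)=\frac2{d+2}$ and $\alpha(\mathcal D)=\frac23$. In both cases the supremum in Definition 2.1 is attained.*

*Proof.* We treat $\mathcal D$ as the case $d=1$. Let $A$ be a non-empty closed convex subfamily and $P$ the metric projection onto $A$ in $L_2([0,1]^d)$. For continuous $F,F'$ put $G=PF-PF'$ and $m=\|G\|_\infty\le1$. Since $P$ is non-expansive, $\|G\|_2\le\|F-F'\|_\infty$.

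The function $G$ is $2d$-Lipschitz for the maximum norm. So $|G|\ge m/2$ on a subcube of side $m/(4d)$, and
$$\Big(\frac m2\Big)^2\Big(\frac m{4d}\Big)^d\le\|F-F'\|_\infty^2.$$
Hence $P$ is a $\frac2{d+2}$-Hölder retraction.

For the converse take $p=d$. Round each $S^{-1/d}\varepsilon_\gamma$ down to a power of two. By (6), cubes with these side lengths have total volume at most one. They can therefore be placed, in decreasing order of size, as non-overlapping dyadic subcubes of the unit cube. Rescaling gives non-overlapping cubes $R_\gamma\subseteq[\frac13,\frac23]^d$ with sides at least $S^{-1/d}\varepsilon_\gamma/6$.

Put $\psi_\gamma=t_{R_\gamma}$. For finitely supported $x\in B_d$, the function $\sum x_\gamma\psi_\gamma$ is bounded by one and is $12S^{1/d}$-Lipschitz in each variable.

For $d\ge2$ take $F_0=\Pi$. Its partial derivatives on $[\frac13,\frac23]^d$ lie in $[3^{1-d},\frac23]$. For small $c_0$ the function $\iota(x)$ is thus non-decreasing and $1$-Lipschitz in each variable. It has the boundary values of $\Pi$, so it is a quasi-copula.

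For $d=1$ take $F_0(t)=t^2$. On $[\frac13,\frac23]$ its slope lies in $[\frac23,\frac43]$ and $t-t^2\ge\frac29$. So $\iota(x)\in\mathcal D$ for small $c_0$. In both cases Corollary 3.4 completes the proof. ∎

### 4.3. Convex diagonals and Pickands dependence functions

**Theorem 4.6.** *We have $\alpha(\mathcal D_{con})=\alpha(\mathcal A)=\frac45$.*

*Proof.* Adding $1-t$ maps $\mathcal D_{con}$ affinely and isometrically onto $\mathcal A$, so it suffices to consider $\mathcal D_{con}$. For a dyadic interval $J=[a,b]$ of length $2^{-k}$ set
$$\Delta_JF=\tfrac12\big(F(a)+F(b)\big)-F\big(\tfrac{a+b}2\big),\qquad(TF)_J=(1+k)^{-4}\Delta_JF.$$
Then $T:C([0,1])\to\ell_\infty$ is linear and bounded. For $\delta\in\mathcal D_{con}$,
$$0\le\Delta_J\delta\le2^{-k-2}\big(\delta'(b-)-\delta'(a+)\big).$$
The sum of $\Delta_J\delta$ over the $2^k$ intervals of length $2^{-k}$ is therefore at most $2^{-k}$. By the Cauchy–Schwarz inequality, $\sum_J|(T\delta)_J|^{1/2}\le\pi^2/6$.

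The difference $G$ of two diagonals is $2$-Lipschitz and vanishes at $0$ and $1$. Successive bisection gives
$$\|G\|_\infty\le2^{1-n}+n^5\|TG\|_\infty,\qquad n\ge1.$$
As in the proof of Lemma 4.1, Lemma 2.2 with $p=\frac12$ now yields a retraction with modulus $O(t^{4/5}\ell(t)^5)$ onto every non-empty closed convex subset of $\mathcal D_{con}$.

For the converse take $p=\frac12$. Choose non-overlapping intervals $J_\gamma\subseteq[\frac13,\frac23]$ of length $\varepsilon_\gamma^{1/2}/(3S)$. Fix a smooth function $\psi$ on $\mathbb R$ of norm one supported in $[0,1]$, and let $\psi_\gamma$ be its affinely rescaled copy on $J_\gamma$. Then $|x_\gamma\psi_\gamma''|\le9S^2\|\psi''\|_\infty$ for $x\in B_{1/2}$.

With $F_0(t)=t^2$ and small $c_0$, the function $\iota(x)$ is convex and equals $t^2$ near both endpoints. Hence it lies in $\mathcal D_{con}$, and Corollary 3.4 applies. ∎

## 5. Copulas with given $(d-1)$-dimensional marginals

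For $d\ge3$ and $C\in\mathcal C_d$, the *Fréchet class* $\mathcal F(C)$ consists of all copulas having the same $(d-1)$-dimensional marginals as $C$ (see [8] for $d=3$). It is compact and convex. We encode the system (3) in such a class. Throughout this section $p=1$.

We first make all coefficients equal to $0$ or $\pm1$. For every unknown $x_\gamma$ introduce a twin $x_{\gamma'}$ and the equation $x_\gamma=x_{\gamma'}$, and put $\varepsilon_{\gamma'}=\varepsilon_\gamma$. Multiply each equation of the second type in (3) by two, and write its left-hand side as $x_\gamma+x_{\gamma'}$. This gives an equivalent system
$$\sum_na_{e,n}x_n=0,\qquad a_{e,n}\in\{-1,0,1\},\tag{12}$$
with equations indexed by $e$ and unknowns by $n$. Each equation involves at most six unknowns. Each unknown occurs in at least one and at most eleven equations: an unknown $x_k$, $k\in I$, occurs in at most $8+2$ equations of (3), and every other unknown in at most five. We extend elements of $B_1$ to the twins by $x_{\gamma'}=x_\gamma$.

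Next we define a directed multigraph. For every equation $e$ take two vertices $e',e''$ and two parallel arcs $e^+,e^-$ from $e'$ to $e''$. If the unknown $n$ occurs in $e_1,\dots,e_m$, add new arcs from $e_i''$ to $e_{i+1}'$, with indices modulo $m$. We call them the *private arcs* of $n$.

To $n$ we attach two simple directed cycles $n^+$ and $n^-$. Both use all private arcs of $n$. If $a_{e_i,n}=1$, then $n^+$ uses $e_i^+$ and $n^-$ uses $e_i^-$. If $a_{e_i,n}=-1$, the roles are reversed.

A *flag* is a triple $(v,f,z)$ in which $z$ is one of these cycles, $f$ is an arc of $z$, and $v$ is an endpoint of $f$. Put $s(v,f)=1$ if $v$ is the head of $f$ and $s(v,f)=-1$ if it is the tail. We regard a function on flags as a three-way table which vanishes on all other triples. Each of its marginal sums has finitely many non-zero terms.

**Lemma 5.1.** *For every real family $(y_n)$, the table*
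$$u_y(v,f,n^\pm)=\pm s(v,f)\,y_n$$
*has vanishing one-dimensional marginals. A function on flags has vanishing two-dimensional marginals if and only if it equals $u_y$ for a solution $y$ of (12).*

*Proof.* Let $u$ be a function on flags. Its $(f,z)$-marginal vanishes exactly when $u(v,f,z)=s(v,f)\,y(f,z)$ for some numbers $y(f,z)$.

Every vertex of $z$ has one incoming and one outgoing arc in $z$. So the $(v,z)$-marginal vanishes as well exactly when $y(f,z)=y(z)$ does not depend on $f$. Both conditions hold for $u_y$, and together they make all one-dimensional marginals vanish.

Given these two conditions, the $(v,f)$-marginal vanishes exactly when $\sum_{z\ni f}y(z)=0$ for every arc $f$. For a private arc of $n$ this says that $y(n^\pm)=\pm y_n$ for some $y_n$. For the arcs $e^+$ and $e^-$ it then says that $\sum_na_{e,n}y_n=0$. ∎

**Lemma 5.2.** *For every $d\ge3$ there are an absolutely continuous $C_d^*\in\mathcal C_d$, an affine Lipschitz map $\iota_d:B_1\to\mathcal C_d$ and a Lipschitz map $\kappa_d:\mathcal F(C_d^*)\to K_1$ such that $\iota_d(K_1)\subseteq\mathcal F(C_d^*)$ and $\kappa_d\circ\iota_d=\mathrm{id}$ on $K_1$.*

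*Proof.* (i) *Construction for $d=3$.* For $x\in B_1$ define the non-negative table
$$m_x(v,f,n^\pm)=c_0\big(\varepsilon_n\pm s(v,f)\,x_n\big)$$
on flags. Each unknown gives rise to at most $88$ flags, so by (6) we can choose $c_0>0$ such that $m_0$ has total mass one. By Lemma 5.1, all tables $m_x$ have the same one-dimensional marginals.

Enumerate the vertices, the arcs and the cycles in three sequences, so that $e^+,e^-$ are consecutive for every $e$ and $n^+,n^-$ are consecutive for every $n$. For each sequence, partition $[0,1)$ into consecutive intervals whose lengths are the corresponding marginal masses. Denote these intervals by $J_v$, $J_f$ and $J_z$.

Let $\iota_3(x)$ be the copula which spreads the mass $m_x(v,f,z)$ uniformly over $J_v\times J_f\times J_z$, and put $C_3^*=\iota_3(0)$. By Lemma 5.1, $\iota_3(K_1)\subseteq\mathcal F(C_3^*)$.

(ii) *The map $\iota_3$ is Lipschitz.* Fix $\mathbf u\in[0,1]^3$. Let $\varphi(v),\varphi(f),\varphi(z)\in[0,1]$ be the proportions of $J_v,J_f,J_z$ lying to the left of $u_1,u_2,u_3$, respectively. Put
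$$D(z)=\sum_{f\in z}\varphi(f)\big(\varphi(\operatorname{head}f)-\varphi(\operatorname{tail}f)\big),$$
so that $|D(z)|\le22$. For $x,\tilde x\in B_1$ and $y=x-\tilde x$,
$$\iota_3(x)(\mathbf u)-\iota_3(\tilde x)(\mathbf u)=c_0\sum_ny_n\Big[\big(\varphi(n^+)-\varphi(n^-)\big)D(n^+)+\varphi(n^-)\big(D(n^+)-D(n^-)\big)\Big].$$
By our enumeration, $\varphi(n^+)\ne\varphi(n^-)$ for at most one $n$. In the second term the private arcs cancel:
$$D(n^+)-D(n^-)=\sum_ea_{e,n}\big(\varphi(e^+)-\varphi(e^-)\big)\big(\varphi(e'')-\varphi(e')\big).$$
Here $\varphi(e^+)\ne\varphi(e^-)$ for at most one $e$, and that equation involves at most six unknowns. Consequently
$$\|\iota_3(x)-\iota_3(\tilde x)\|_\infty\le28\,c_0\|x-\tilde x\|_\infty.$$

(iii) *The map $\kappa_3$.* Let $C\in\mathcal F(C_3^*)$. The table $\mu_C(J_v\times J_f\times J_z)$ has the same two-dimensional marginals as $m_0$. If $(v,f,z)$ is not a flag, then the marginal of $m_0$ at $(v,f)$ or at $(f,z)$ is zero. So the table is supported on flags.

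By Lemma 5.1 it equals $m_0+c_0u_y$ for a unique solution $y$ of (12). Non-negativity forces $|y_n|\le\varepsilon_n$. Hence $\kappa_3(C):=(y_\gamma)_{\gamma\in\Gamma}$ lies in $K_1$, and $\kappa_3\circ\iota_3=\mathrm{id}$ on $K_1$. Each $y_\gamma$ can be read off from the $C$-volume of a single box, so $\kappa_3$ is $8/c_0$-Lipschitz.

(iv) *Higher dimensions.* For $d>3$ write $\mathbf u'=(u_1,u_2,u_3)$ and set
$$\iota_d(x)(\mathbf u)=C_3^*(\mathbf u')\prod_{i=4}^du_i+\big(\iota_3(x)-C_3^*\big)(\mathbf u')\prod_{i=4}^d\min\{u_i,1-u_i\}.$$
At almost every $\mathbf u$, the density of this function equals that of $\iota_3(x)$ or that of $\iota_3(-x)$ at $\mathbf u'$. Its one-dimensional marginals are uniform, so it is a copula. The map $\iota_d$ is affine and Lipschitz. Put $C_d^*=\iota_d(0)$. For $x\in K_1$ the second term vanishes whenever some $u_i=1$, so $\iota_d(x)\in\mathcal F(C_d^*)$.

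For $C\in\mathcal F(C_d^*)$ let
$$C^\flat(\mathbf u')=2^{d-3}C(\mathbf u',\tfrac12,\dots,\tfrac12).$$
This function is grounded and $3$-increasing. Its bivariate marginals are determined by the $(d-1)$-dimensional marginals of $C$, and they equal those of $C_3^*$. Thus $C^\flat\in\mathcal F(C_3^*)$. Since $\iota_d(x)^\flat=\iota_3(x)$, the map $\kappa_d(C)=\kappa_3(C^\flat)$ has the required properties. ∎

**Theorem 5.3.** *Let $d\ge3$. There is a dense subset of $\mathcal C_d$, consisting of absolutely continuous copulas, such that each of its elements $C$ has the following properties.*

1. *$\mathcal F(C)$ is homeomorphic to $\mathcal H$ and is a $Z$-set of $\mathcal C_d$.*
2. *Some retraction of $\mathcal C_d$ onto $\mathcal F(C)$ is $\alpha$-Hölder for every $\alpha<\frac23$.*
3. *$\mathcal F(C)$ is $\frac23$-rough in $\mathcal C_d$. In particular, no retraction onto it is $\alpha$-Hölder for any $\alpha>\frac23$.*

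*Proof.* Let $\mathcal{OS}_a(C_1,C_2)$ denote the ordinal sum which places rescaled copies of $\mu_{C_1}$ and $\mu_{C_2}$ on $[0,a]^d$ and $[a,1]^d$, with weights $a$ and $1-a$. Consider the copulas
$$C=\mathcal{OS}_a(C_1,C_d^*),\qquad0<a<1,\quad C_1\text{ absolutely continuous}.$$
They are absolutely continuous and tend to $C_1$ as $a\to1$. Since absolutely continuous copulas are dense in $\mathcal C_d$, so are these ordinal sums.

Let $F\in\mathcal F(C)$. All bivariate marginals of $F$ are concentrated on $[0,a]^2\cup[a,1]^2$, so $\mu_F$ is concentrated on $[0,a]^d\cup[a,1]^d$. Thus $F=\mathcal{OS}_a(F_1,F_2)$ for some copulas $F_1,F_2$. Comparing marginals gives $F_2\in\mathcal F(C_d^*)$, and the map $F\mapsto F_2$ is $(1-a)^{-1}$-Lipschitz. Theorem 3.3 applies with
$$\iota(x)=\mathcal{OS}_a(C_1,\iota_d(x)),\qquad\kappa(F)=\kappa_d(F_2),$$
and proves the third assertion. The second follows from Lemma 4.1.

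The class $\mathcal F(C)$ contains an injective affine image of $K_1$, so it is homeomorphic to $\mathcal H$ by Keller's theorem. Finally, for $0<s<1$ and every $F\in\mathcal C_d$, the bivariate marginals of $(1-s)F+sM$ are not absolutely continuous. These copulas lie outside $\mathcal F(C)$, which is therefore a $Z$-set. ∎

By [7, Theorem 2.11], an infinite-dimensional compact convex $Z$-set of $\mathcal C_d$ is the image of $\{0\}\times\mathcal H$ under a homeomorphism $h:[0,1]\times\mathcal H\to\mathcal C_d$. Our examples limit the regularity of $h$, whatever metric is chosen on the Hilbert cube.

**Corollary 5.4.** *Let $A$ be one of the $Z$-sets in Theorem 4.3 or Theorem 5.3. Give $\mathcal H$ any compatible metric and $[0,1]\times\mathcal H$ the maximum metric. Suppose that $h:[0,1]\times\mathcal H\to\mathcal C_d$ is a homeomorphism with $h(\{0\}\times\mathcal H)=A$, that $h$ is $\beta$-Hölder and that $h^{-1}$ is $\beta'$-Hölder. Then $\beta\beta'\le\frac23$.*

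*Proof.* Conjugating $(t,\mathbf x)\mapsto(0,\mathbf x)$ by $h$ gives a $\beta\beta'$-Hölder retraction of $\mathcal C_d$ onto $A$. ∎

## 6. Conclusions

The spaces $\mathcal C_d$, $\mathcal Q_d$, $\mathcal D$ and $\mathcal D_{con}$ are all Hilbert cubes, and their retraction exponents are
$$\alpha(\mathcal C_d)=\tfrac23,\qquad\alpha(\mathcal Q_d)=\tfrac2{d+2},\qquad\alpha(\mathcal D)=\tfrac23,\qquad\alpha(\mathcal D_{con})=\tfrac45.$$
In particular, every convex family of copulas treated in [7] admits a retraction which is Hölder of every order below $2/3$. No larger threshold holds for all convex $Z$-sets of copulas, nor, when $d\ge3$, for all Fréchet classes.

Two questions remain open here. For $\mathcal C_d$ and $\mathcal D_{con}$ the worst-case modulus is determined only up to logarithmic factors, so we do not know whether the critical exponent is attained for every convex subfamily. Also, our exponents describe the worst subfamily. A particular pair, such as $\mathcal F(\Pi)\subset\mathcal C_d$, may admit a more regular retraction.
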